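\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\app}{app}
\DeclareMathOperator{\cont}{cont}
\DeclareMathOperator{\p}{P}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\title{\large\bfseries Short proofs and a correction for regular expression
decoding of neural network outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article revisits the RegEx-Decoder of Strau\ss, Leifert, Gr\"uning and
Labahn, which looks for the most likely label sequence matching a regular
expression with only two prefixes and three labels per arc of an automaton.
Its justification consists of two theorems. The first one says that this pruning
loses nothing when a label is appended. We prove it, in a more general form, by
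two exchanges and without a case distinction. The second one claims that the
whole decoder is exact under two conditions. An example with four positions
shows that it is false as printed. It becomes true, with the same conditions and
the same conclusion, if only the two most likely labels may be repeated instead
of the three most likely ones. The proof is one induction along an optimal path.
\end{abstract}

\section{Introduction}
Decoding is the step of handwriting or speech recognition that turns the label
probabilities of a classifier into text. A neural network trained by
Connectionist Temporal Classification (CTC, see \cite{graves}) supplies one
probability for each position and label. Often the text is known to match a
regular expression, for example because it is a date or a number. One then asks
for the most likely label sequence whose text has this form.

Dynamic programming on a finite automaton answers the question, as in the Viterbi
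and token passing algorithms \cite{viterbi,young}, but its cost grows with the
number of labels that an arc can read. Strau\ss\ et al.\ \cite{strauss} removed
this dependence. At each arc and position, their RegEx-Decoder stores two
prefixes and looks at three preselected labels. A prefix grows by
\emph{appending} a new label or by \emph{continuing} its last one. Theorem~6 of
\cite{strauss} states that the pruning does not affect the appending
step.\footnote{All numbers refer to the arXiv version of \cite{strauss}.}
Theorem~7 states that the final result is exact if the optimal path never has
three equal characters in a row and at most two characters per position are more
likely than the blank label.

We prove the first statement in full (Theorem~\ref{theo:app}). The second cannot
be proved as printed, since it has a counterexample
(Section~\ref{sec:example}). We prove it under the original hypotheses after
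changing one index bound of the decoder from $3$ to $2$, which also saves work.
The same proof covers the unchanged decoder under one more hypothesis
(Theorem~\ref{theo:exact}).

Other articles have also studied the pruning of CTC outputs. Bermuth et al.\
\cite{bermuth} keep a fixed number of labels per position and choose this number
empirically. Jung et al.\ \cite{jung} delete positions dominated by the blank.
Recently, Liu and Li \cite{liu} gave conditions under which the deletion of
positions preserves keyword and lexicon decisions. We know of no later proof or
correction of the two theorems of \cite{strauss}.

Keeping the best two partial solutions with different last labels is folklore. It
is the usual way to color a row of objects at minimum cost such that neighbors
differ. It is also the simplest instance of representative families, which go
back to Monien \cite{monien} and which Fluschnik et al.\ \cite{fluschnik} apply
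to colored walks. We use this device, and from \cite{strauss} we take the idea of
replacing one of two equal characters by a blank.

The proof of Theorem~6 in \cite{strauss} works out the best two prefixes in four
cases. We only count how many choices are forbidden. For the exactness theorem,
we do not compare the pruned table with the exact one, and we do not try to show
that a given optimal path survives. We show that an equally good substitute
survives. Neither proof depends on the other or on a cited result.

Sections~\ref{sec:decoding} and~\ref{sec:automata} set up paths and automata.
Section~\ref{sec:decoder} describes the decoder and states the theorems, and
Section~\ref{sec:example} contains the counterexample. Both proofs follow the
conclusion, in the appendix.

\section{Paths and decoding}\label{sec:decoding}
Our notation is close to that of \cite{strauss}. Let $\Sigma$ be a finite set of
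\emph{characters}. Together with the blank $\star$, also called \emph{NaC} (not a
character), they form the set $\Sigma'$ of \emph{labels}. The network output
consists of probabilities $y_{t,a}>0$ for $1\le t\le T$ and $a\in\Sigma'$. A
\emph{path} is a sequence $\pi=\pi_1\dots\pi_t$ of $t\le T$ labels, and its
probability is
\[
  \p(\pi)=\prod_{s=1}^t y_{s,\pi_s}.
\]
Its word $\mathcal F(\pi)$ arises by first merging equal neighbors and then
removing all NaCs.

Fix a regular expression $r$ with language $\mathcal L(r)$. A path $\pi$ is
\emph{feasible} if it has length $T$ and $\mathcal F(\pi)\in\mathcal L(r)$. We
assume that feasible paths exist and look for a most likely one. It need not be
unique.

\section{Finite automata and runs}\label{sec:automata}
Let $N=(Q,\Sigma,\delta,q_0,F)$ be a nondeterministic finite automaton without
$\varepsilon$-transitions that accepts $\mathcal L(r)$. It may have cycles. As in
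\cite{strauss}, we enlarge it to make room for NaCs.

\begin{defi}[extended automaton]
Every $q\in Q$ gets a twin $q^\star$, which is final if and only if $q$ is, and
an arc $(q,q^\star)$ that reads only $\star$. For $p,q\in Q$, the arcs $(p,q)$
and $(p^\star,q)$ both read the characters $a$ with $q\in\delta(p,a)$. Arcs that
read nothing are omitted.
\end{defi}

For each position $t$, list the labels read by an arc $e$ as
$\gamma^1_{t,e},\gamma^2_{t,e},\dots$ in order of decreasing probability
$y_{t,a}$, with ties broken in any fixed way. We call $j$ the \emph{rank} of
$\gamma^j_{t,e}$. Note that $\star$ always has rank~$1$ on its arc.

\subsection{Runs and the map $\mathcal F$}
\begin{defi}[run]
A \emph{run} is a path together with an arc for each position. It is built from
the empty run, which has end state $q_0$ and no last label, by steps of two
kinds:
\begin{itemize}
\item \emph{append}: move along an arc that leaves the end state, and read a
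  label of this arc other than the last label;
\item \emph{continue}: repeat the last label and the last arc, keeping the end
  state.
\end{itemize}
A run has the probability of its path. It \emph{reaches} $q\in Q$ if its end
state is $q$ or~$q^\star$.
\end{defi}

The appended characters of a run spell the word of its path. Hence a run of
length $T$ that reaches a state of $F$ has a feasible path. If a run $\sigma$
reaches $p$, then so does the run $\sigma\star$, where $\star$ is appended at $p$
or continued at $p^\star$. If moreover $q\in\delta(p,a)$ and $a$ is not the last
label of $\sigma$, then appending $a$ gives a run $\sigma a$ that reaches~$q$.

\section{Pruned decoding of regular expressions}\label{sec:decoder}
\subsection{The full recursion}
Among the runs of length $t$ with last arc $e$, take a most likely one for each
last label that occurs. Let $\alpha^1_{t,e}\ge\alpha^2_{t,e}\ge\dots$ be their
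probabilities and $\zeta^1_{t,e},\zeta^2_{t,e},\dots$ their last labels, which
are pairwise distinct. Splitting according to the last step gives
$\alpha^i_{t,e}=\max\{\app(t,e,i),\cont(t,e,i)\}$ for $t\ge2$, where
\begin{align}
\app(t,e,i)&=\max_{d,k,j}\Big\{\alpha^k_{t-1,d}\,y_{t,\gamma^j_{t,e}}\;\Big|\;
  \gamma^j_{t,e}\notin\{\zeta^k_{t-1,d}\}\cup Z\Big\},\label{eq:app}\\
\cont(t,e,i)&=\max_{k,j}\Big\{\alpha^k_{t-1,e}\,y_{t,\gamma^j_{t,e}}\;\Big|\;
  \gamma^j_{t,e}=\zeta^k_{t-1,e}\notin Z\Big\}.\label{eq:cont}
\end{align}
Here $Z=\{\zeta^1_{t,e},\dots,\zeta^{i-1}_{t,e}\}$, the arc $d$ ends where $e$
starts, and an empty maximum is zero.

\subsection{Speed-up}
Only a few terms of \eqref{eq:app} matter.

\begin{theo}\label{theo:app}
For every $i\ge1$, the maximum in \eqref{eq:app} does not change if it is
restricted to $k\le2$ and $j\le i+1$.
\end{theo}

In particular, $k\le2$ and $j\le3$ suffice for $i=1,2$. This is Theorem~6 of
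\cite{strauss}. It suggests computing only $\alpha^1$ and $\alpha^2$, with
$j\le3$ in \eqref{eq:app} and some bound $j\le m$ in \eqref{eq:cont}. In terms of
runs, this is the following procedure.

\begin{defi}[decoder $D_m$]
Let $m\in\{2,3\}$. At position $0$, store the empty run. The \emph{candidates} at
position $t\ge1$ are the runs obtained from a run stored at position $t-1$ by
appending a label of rank at most $3$ or by continuing a label of rank at most
$m$. Ranks are taken at position $t$. Among the candidates with last arc $e$,
store a most likely one and then a most likely one with a different last label,
as far as they exist. Finally, return the greatest probability of a run stored at
position $T$ that reaches a state of $F$.
\end{defi}

The RegEx-Decoder, as given by eq.~(6) and Algorithm~5 of \cite{strauss}, is
$D_3$. One obtains $D_2$ by writing $j=1,2$ for $j=1,2,3$ in that equation.

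\begin{theo}\label{theo:exact}
Suppose that a most likely feasible path $\pi^*$ and the network output satisfy:
\begin{enumerate}
\item\label{c:short} No character fills three consecutive positions of $\pi^*$.
\item\label{c:nac} For every $t$, at most two characters $a$ have
  $y_{t,a}>y_{t,\star}$.
\end{enumerate}
Then $D_2$ returns $\p(\pi^*)$. So does $D_3$ if, in addition:
\begin{enumerate}\setcounter{enumi}{2}
\item\label{c:extra} At no position $t$ with $\pi^*_t=\pi^*_{t+1}\in\Sigma$ does
  $D_3$ store a run whose last step continues a label of rank $3$.
\end{enumerate}
\end{theo}

Conditions~\ref{c:short} and~\ref{c:nac} are the hypotheses of Theorem~7 of
\cite{strauss}. Both theorems are proved in the appendix, where
Remark~\ref{rem:variants} records two other ways to dispense with
condition~\ref{c:extra}.

\section{A numerical counterexample}\label{sec:example}
This section shows that conditions~\ref{c:short} and~\ref{c:nac} alone do not
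make $D_3$ exact. Take $\Sigma=\{a,b,c\}$, the regular expression \texttt{[abc]}
and the output in Table~\ref{tab:y}. The automaton $N$ has a single arc
$(q_0,q_1)$, which reads all three characters, and $F=\{q_1\}$.

\begin{table}[ht]
\centering
\caption{A network output with $T=4$ on which $D_3$ fails.}\label{tab:y}
\medskip
\begin{tabular}{c|cccc|ccc}
\hline\hline
 &\multicolumn{4}{c|}{probability $y_{t,x}$}
 &\multicolumn{3}{c}{ratio $y_{t,x}/y_{t,\star}$}\\
$t$&$\star$&$a$&$b$&$c$&$a$&$b$&$c$\\\hline
1&0.50&0.10&0.25&0.15&0.2&0.5&0.3\\
2&0.10&0.05&0.45&0.40&0.5&4.5&4\\
3&0.25&0.40&0.20&0.15&1.6&0.8&0.6\\
4&0.20&0.65&0.10&0.05&3.25&0.5&0.25\\
\hline\hline
\end{tabular}
\end{table}

Define the \emph{score} of a path as its probability divided by that of the path
of equally many NaCs. A feasible path has one character on an interval of
positions and NaCs elsewhere, so its score is a product of consecutive ratios in
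one column. The unique optimum is $\pi^*={\star}{\star}aa$ with score
$1.6\cdot3.25=5.2$. The next best is ${\star}b{\star}{\star}$ with score $4.5$.
Condition~\ref{c:short} holds. So does condition~\ref{c:nac}, because no row has
three ratios above~$1$.

The only run with path $\pi^*$ uses the arc $(q_0^\star,q_1)$ at positions $3$
and $4$. On this arc, $D_3$ has no candidate at position $1$ and then meets the
following candidates and scores:
\begin{center}
\begin{tabular}{cll}
\hline\hline
$t$&stored&discarded\\\hline
2&${\star}b$ (4.5),\ \ ${\star}c$ (4)&${\star}a$ (0.5)\\
3&${\star}bb$ (3.6),\ \ ${\star}cc$ (2.4)
 &${\star}{\star}a$ (1.6),\ \ ${\star}{\star}b$ (0.8),\ \ ${\star}{\star}c$ (0.6)\\
\hline\hline
\end{tabular}
\end{center}
Thus ${\star}{\star}a$ is discarded and $\pi^*$ is never formed. The arc
$(q_1,q_1^\star)$ stores ${\star}b{\star}$ and then ${\star}b{\star}{\star}$. So
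$D_3$ returns $0.01125$ instead of $\p(\pi^*)=0.013$, and its word is $b$ instead
of $a$. For $D_2$, the run ${\star}cc$ is not a candidate, since $c$ has rank $3$
at position $3$, and ${\star}{\star}a$ takes its place.

The example also locates the gap in \cite{strauss}. The argument there infers
that if a prefix of $\pi^*$ is not among the best two of its arc, then its last
label is not among the best two either. At position $3$, however, $a$ has
rank~$1$. It is displaced by two continued runs that gained their lead earlier.

\section{Conclusion}
Two prefixes and three labels per arc do suffice for exact decoding under the
conditions of Strau\ss\ et al., provided that the third label is used only for
appending. The numbers have a simple reason: a prefix must avoid one label, the
next one, and a single character must avoid two, its neighbors. Our
counterexample does not conflict with the experiments of \cite{strauss}, where
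errors arose mainly when the writing did not match the regular expression. Indeed,
the unconstrained best path ${\star}baa$ of Table~\ref{tab:y} is not feasible. We
make no claim about which of $D_2$ and $D_3$ is more accurate when
condition~\ref{c:short} or~\ref{c:nac} fails.

\section*{Appendix}
\begin{proof}[Proof of Theorem~\ref{theo:app}]
Take any triple $(d,k,j)$ allowed in \eqref{eq:app}. Keeping $d$ and $j$, lower
$k$ to its least allowed value. The labels $\zeta^k_{t-1,d}$ are distinct, so at
most one value is forbidden, and now $k\le2$. Keeping $d$ and this $k$, lower $j$
to its least allowed value. At most $1+|Z|\le i$ labels are forbidden, so now
$j\le i+1$. Both lists are sorted, so neither exchange decreases the product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:exact}]
The runs that enter the final maximum have feasible paths, so the result is at
most $\p(\pi^*)$. For the converse we use two facts. The first is immediate from
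the storing rule and the second from condition~\ref{c:nac}.
\begin{itemize}
\item[(A)] The last arc of any candidate $\rho$ stores either a run with the same
  last label as $\rho$, or two runs with two other last labels. In either case
  these runs are at least as likely as $\rho$.
\item[(B)] A character $c$ of rank at least $3$ at position $t$, on any arc, has
  $y_{t,c}\le y_{t,\star}$.
\end{itemize}

Cut $\pi^*$ into \emph{blocks}, namely single NaCs and maximal groups of equal
characters. By condition~\ref{c:short}, they have the form $\star$, $a$ or $aa$
with $a\in\Sigma$. Whenever a block $aa$ has a position $t$ with
$y_{t,a}\le y_{t,\star}$, put $\star$ at one such position. This keeps the word
and does not lower the probability. Call the resulting path $\pi$ and set
$\pi_{T+1}=\star$. By (B), the character of each remaining block $aa$ has rank at
most $2$ at both positions, on every arc that reads it.

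Fix an accepting computation of $N$ on $\mathcal F(\pi)$. If $t=0$ or a block of
$\pi$ ends at $t$, let $p_t$ be its state after reading
$\mathcal F(\pi_1\dots\pi_t)$. Call a run of length $t$ \emph{good} if it reaches
$p_t$, is at least as likely as $\pi_1\dots\pi_t$, and, in case
$\pi_{t+1}\in\Sigma$, does not have last label $\pi_{t+1}$. We show by induction
that a good run is stored at every such $t$. For $t=T$ this proves the theorem.

The empty run is good. Let $\sigma$ be a good run stored at $t<T$. Goodness
forbids at most one last label, so by (A) it suffices to find a good
\emph{candidate} at the end of the next block.

\smallskip\noindent\emph{Block $\star$.} The run $\sigma\star$ is a good
candidate.

\smallskip\noindent\emph{Block $a$.} Let $e$ be the arc from the end state of
$\sigma$ to $p_{t+1}$. Among its labels that differ from the last label of
$\sigma$ and from $\pi_{t+2}$, let $b$ have the least rank. Since $a$ is such a
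label, $y_{t+1,b}\ge y_{t+1,a}$. Since at most two labels are excluded, $b$ has
rank at most $3$. Hence $\sigma b$ is a good candidate.

\smallskip\noindent\emph{Block $aa$.} Let $e$ be the arc from the end state of
$\sigma$ to $p_{t+2}$, and apply (A) to the candidate $\sigma a$ on $e$. In the
first alternative, continuing the stored run by $a$ gives a good candidate. In
the second, $a$ and the two stored last labels have the ranks $1,2,3$ in some
order. As $a$ has rank at most $2$, one of the stored runs is $\tau c$ with $c$
of rank $3$. This $c$ was appended, because $m=2$ or by condition~\ref{c:extra}.
So the stored run $\tau$ has the same end state as $\sigma$. Therefore
$\tau\star$ is a candidate on the arc $(p_t,p_t^\star)$, and (B) and (A) give
\[
  \p(\tau\star)\ge\p(\tau c)\ge\p(\sigma a).
\]
The run stored on that arc is at least as likely and has last label $\star$.
Appending $a$ to it along $(p_t^\star,p_{t+2})$ gives a good candidate.
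\end{proof}

\begin{rem}\label{rem:variants}
The same proof yields three variants.
\begin{enumerate}
\item If $\pi^*$ has no block $aa$, the unchanged decoder $D_3$ is exact for
  every network output, because conditions~\ref{c:nac} and~\ref{c:extra} were
  used only for such blocks.
\item If $D_3$ stores a best candidate for each of the three possible last
  labels, then conditions~\ref{c:short} and~\ref{c:nac} suffice, because the
  first alternative of (A) always holds.
\item They also suffice if the three labels that may be continued are the most
  likely ones of all of $\Sigma'$ rather than of the arc. Here $\star$ wins ties
  and the arcs inherit the order of $\Sigma'$. By condition~\ref{c:nac}, $\star$
  and all characters more likely than $\star$ can then be continued, and no
  character of rank $3$ can. The proof needs nothing else about continuation.
\end{enumerate}
\end{rem}

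\end{document}
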